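# Exact Worst-Case Throughput Ratio for Non-work-preserving Transmission of Variable-Size Packets in Cognitive Radio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the non-work-preserving strategy, a secondary packet that is interrupted by the primary user must be sent again in full. When packets differ in size, the transmitter has to choose one without knowing how long the channel will stay free. We determine the exact worst-case throughput cost of this uncertainty. We assume a known finite list of packet durations, an unlimited buffer, and primary traffic and arrivals that are arbitrary but do not react to the scheduler. Let γ ≈ 0.4851 be the root of $2^\gamma=e(1-\gamma)$. For every ε > 0, a randomized scheduler that uses no traffic statistics delivers, in expectation and up to an additive constant, a fraction γ − ε of what a clairvoyant scheduler delivers. No larger constant than γ holds for all lists of durations, even with Poisson arrivals and independent idle periods of known distribution. Deterministic schedulers are known to guarantee only 1/3 on arbitrary traffic. The result also shows that the optimal randomized competitive ratio for packet scheduling under oblivious jamming is 1/γ ≈ 2.0615. Finally, we derive the exact worst-case fraction for on/off Markov primary traffic with Poisson arrivals, which evaluates numerically to 0.538.

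## I. Introduction

Interweave cognitive radio lets a secondary user (SU) borrow a licensed channel between the transmissions of its primary user (PU). The PU may return at any moment. A work-preserving SU later continues the interrupted packet, so every instant of idle time is useful and there is nothing to predict. A non-work-preserving SU loses the interrupted packet. If its packets have different sizes, it would like to reserve long idle periods for long packets, but it learns the length of an idle period only when that period is over. In this paper, we determine how much throughput this can cost and give a scheduler that approaches the limit.

### A. Previous Work

Service that restarts after an interruption has been studied since Gaver [1]. For cognitive radio, Borgonovo *et al.* [2] bound throughput and delay through the extended delivery time. Usman, Yang and Alouini derive its distribution under Markov primary traffic for the work-preserving [3] and non-work-preserving [4] strategies. The queue analyzed in [4], which is our starting point, holds packets of one size and serves them in order of arrival. With random sizes, restarts can make the delivery time heavy-tailed [5], and the choice of packet becomes important.

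That choice has been studied under the name of adversarial jamming, with a clairvoyant scheduler as the benchmark. Fernández Anta *et al.* [6] show that nothing is lost with a single packet size. They also show that, already with two sizes, deterministic schedulers cannot guarantee more than 1/3 of the clairvoyant throughput in general. Jurdziński *et al.* [7] and Böhm *et al.* [8] attain 1/3 for any finite number of sizes.

The impossibility argument of [6] extends to randomized schedulers when the jammer reacts to their choices. Böhm *et al.* [8, Sec. 1.2.2] point out that it does not cover an oblivious jammer, and that this case had not been studied. We know of no later solution. It is the natural case for cognitive radio, because an interweave SU is invisible to the PU.

Filling a single idle period resembles packing a knapsack of unknown capacity [9], [10]. If packing stops at the first item that does not fit, no constant guarantee is possible for one knapsack [9]. Our guarantee therefore has to be accumulated over many idle periods.

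### B. Contribution

For finitely many packet durations and traffic that does not react to the SU, we prove that the best fraction of clairvoyant throughput that can be guaranteed is γ ≈ 0.4851, in the sense of a supremum. Achievability holds for every fixed pattern of PU activity and packet arrivals. The converse needs only independent idle periods and Poisson arrivals. Hence, in the worst case, neither stationarity nor knowledge of the statistics improves the guarantee.

The proof has three ingredients.

1. We prove a sharp inequality for one idle period in which each packet class carries a price. This inequality is the source of γ.
2. We adjust the prices by Zinkevich's projected gradient method [11], in the spirit of Blackwell approachability [12].
3. We bound the clairvoyant throughput using prices constructed backward in time. This develops the critical-time accounting of [7], [8].

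Section II gives the model and states the main results, which are proved in Section III. Section IV treats the Markov primary traffic of [4], and Section V concludes. One elementary estimate is proved in the appendix.

## II. System Model and Problem Formulation

The channel alternates between idle and busy periods, with finitely many in any bounded interval. Busy periods may have length zero, which gives the jamming model of [6]–[8]. The SU senses continuously and notices every change at once.

Packets belong to $K$ classes with known transmission times $0<T_1<\dots<T_K=L$. We write $\mathbf T=(T_1,\dots,T_K)$. Packets arrive at arbitrary times, finitely many in any bounded interval, and wait in an unlimited buffer. The SU sends one packet at a time. A class-$j$ packet is delivered when it has been transmitted for an unbroken time $T_j$ inside one idle period. A transmission that ends exactly when the PU returns is successful.

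A *trace* specifies all idle periods and all arrivals. It is fixed in advance, or drawn independently of the scheduler's random choices. A *causal* scheduler knows only the past of the trace. It may randomize, stay silent or abandon a transmission.

Let $D(t)$ be the total duration of the packets that the scheduler has delivered by time $t$. At a constant data rate, this is proportional to the number of delivered bits. Let $D^*(t)$ be the largest value attainable with full knowledge of the trace.

Define $\gamma\in(0,1)$ and $c$ by
$$2^{\gamma}=e(1-\gamma),\qquad c=\frac1\gamma-1\approx1.0615 .$$
Equivalently, for every $y>0$,
$$\int_0^{2y}\frac{dz}{c\max\{y,z\}+z}=\ln\Big(1+\frac1c\Big)+\frac{\ln 2}{1+c}=1. \tag{1}$$
The middle expression decreases in $c$ and exceeds 1 at $c=1.06$, so $c>1.06$.

**Theorem 1.** *Let $1/\varepsilon\ge3$ be an integer. There is a randomized causal scheduler, depending only on $\mathbf T$ and $\varepsilon$, such that for every fixed trace and every $t$,*
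$$E[D(t)]\ \ge\ (\gamma-\varepsilon)\,D^*(t)-\frac{2K^2L}{\varepsilon^2}. \tag{2}$$

**Theorem 2.** *For every $\varepsilon>0$ there are a finite list of durations, a PU with i.i.d. idle periods, and independent Poisson arrivals with the following properties. A scheduler that is told the length of each idle period at its start keeps all queues stable. Every causal scheduler, even one that knows the statistics, has*
$$\limsup_{t\to\infty}\frac{E[D(t)]}{E[D^*(t)]}\le\gamma+\varepsilon .$$

A busy period can be imitated by closely spaced instantaneous jams. In the terminology of [8], the two theorems therefore show that the infimum of the randomized competitive ratios attainable for all finite lists of sizes, against an oblivious adversary and without speedup, is $1/\gamma\approx2.0615$.

Theorem 1 also applies to periodic or imperfect sensing, with the transmission slots of [4] in place of idle periods. This requires that sensing does not depend on the scheduling decisions, and that the benchmark uses the same slots.

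## III. Throughput Analysis

We first solve a problem for a single idle period. We then use its solution to prove Theorem 1, and finally construct the traffic of Theorem 2.

### A. A Single Idle Period

A *price vector* is an element of the convex set
$$\mathcal V=\{\mathbf v:\ 0\le v_1\le\dots\le v_K,\ \ v_j\le T_j\text{ for all }j\}.$$
Suppose that the classes in a nonempty set $S$ are in unlimited supply, and that delivering a class-$j$ packet earns the reward $cT_j+v_j$. Define
$$u(y)=\max\{v_j:\ j\in S,\ T_j\le y\}, \tag{3}$$
where an empty maximum is zero.

**Lemma 1.** *For every $\mathbf v\in\mathcal V$ there is a random sequence of packets from $S$ with the following property. If the packets are sent back to back, the reward $G(x)$ of those completed by time $x$ satisfies*
$$E[G(x)]\ \ge\ \min\Big\{x,\ \sum_{m\ge1}u(x/m)\Big\}\qquad\text{for all }x\ge0. \tag{4}$$

*Proof.* Scale times and prices together so that the shortest duration in $S$ is 1. Let $\bar v$ be the largest price in $S$. For $0<z\le\bar v$, let $\tau(z)$ be the duration of the shortest class in $S$ whose price is at least $z$. Then
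$$\tau(z)\ge\max\{1,z\},\qquad\text{and}\qquad \tau(z)\le y\iff z\le u(y). \tag{5}$$
A packet of this class earns at least $c\tau(z)+z$. Put
$$q(z)=\frac1{c\tau(z)+z}.$$

Suppose first that $\int_0^{\bar v}q\le1$. Draw $z$ with density $q$ and send packets of duration $\tau(z)$ forever. With the remaining probability, send any sequence. By (5),
$$E[G(x)]\ge\int_0^{\bar v}\Big\lfloor\frac{x}{\tau(z)}\Big\rfloor dz=\sum_{m\ge1}u(x/m), \tag{6}$$
which gives (4).

Otherwise, choose $z^*<\bar v$ with $\int_0^{z^*}q=1$, and let $x^*=\tau(z^*)$. By (1) and (5), $x^*\ge z^*\ge2$. Draw $z\in(0,z^*]$ with density $q$, write $\tau=\tau(z)$, and proceed as follows.

- If $\tau\le5/4$, send packets of duration $\tau$ forever.
- If $\tau>5/4$, send $\lfloor x^*/\tau\rfloor\ge1$ packets of duration $\tau$, and then packets of duration 1 forever.

Let $G_z(x)$ be the reward for the draw $z$. We consider three ranges of $x$.

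*Case 1: $x<x^*$.* At least $\lfloor x/\tau\rfloor$ packets of duration $\tau$ are completed. Also $u(x/m)<z^*$ for every $m$, by (5). Hence (6) holds with $z^*$ as the upper limit of the integral.

*Case 2: $x^*\le x\le5/2$.* Let $\Lambda=(1+c)x$. We claim that
$$\big(\Lambda-G_z(x)\big)\,q(z)\ \le\ \frac{\Lambda}{c\max\{x/2,z\}+z}-1. \tag{7}$$
The first packet is always completed, since $\tau\le x^*\le x$. If $\tau>x/2$, this gives (7), because $\tau\ge\max\{x/2,z\}$.

If $\tau\le x/2$, then $\tau\le5/4$ and two packets of duration $\tau$ are completed. The left side of (7) is then at most $\Lambda/(c\tau+z)-2$. Moreover $z\le x/2$, and
$$\frac{\Lambda}{c\tau+z}-\frac{\Lambda}{cx/2+z}\le\Lambda\Big(\frac1c-\frac2{cx}\Big)=\frac{(1+c)(x-2)}{c}\le\frac{1+c}{2c}<1 .$$
This proves (7).

The right side of (7) is nonnegative on $[0,x]$, an interval that contains $[0,z^*]$. By (1), its integral over $[0,x]$ is $\Lambda-x$. Integrating (7) gives $\Lambda-E[G(x)]\le\Lambda-x$, that is, $E[G(x)]\ge x$.

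*Case 3: $x\ge x^*$ and $x>5/2$.* The appendix shows that $E[G(x)]\ge x$ here as well. ∎

### B. Arbitrary Primary Traffic

#### 1) The scheduler

Set
$$H=\frac L\varepsilon,\qquad M_j=\Big\lceil \frac H{T_j}\Big\rceil,\qquad \eta=\frac{\varepsilon}{KH},\qquad \|\mathbf v\|^2=\sum_j\frac{v_j^2}{T_j^2}.$$
Cut each idle period into consecutive *frames* of length $H$, the last of which may be shorter. Let $x_n\le H$ be the length of frame $n$. It is determined by the trace, and the SU learns it when the frame ends.

The scheduler starts with $\mathbf v_1=\mathbf 0$ and does the following in frame $n$.

1. Let $S_n$ be the set of classes $j$ with at least $M_j$ packets waiting at the start of the frame. If $S_n$ is empty, stay silent during the frame.
2. Otherwise, draw a fresh sequence from Lemma 1 for $S_n$ and $\mathbf v_n$. Send it until the PU returns, or until the next packet would end more than $H$ after the start of the frame. The waiting packets suffice for this.
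3. Let $d_{n,j}$ be the number of class-$j$ packets delivered in the frame. Let $b_{n,j}$ be the number of integers $m\ge1$ for which $j$ is the longest class in $S_n$ with $T_j\le x_n/m$. Put
$$\mathbf g_n=\mathbf b_n\,\mathbb 1\{\mathbf b_n\cdot\mathbf v_n<x_n\}-\mathbf d_n .$$
4. Let $\mathbf v_{n+1}$ be the point of $\mathcal V$ closest, in the norm $\|\cdot\|$, to the vector with entries $v_{n,j}+\eta T_j^2g_{n,j}$.

Fix a trace and a time $t$. We may suppose that the PU returns at time $t$, since this changes neither $D=D(t)$ nor $D^*=D^*(t)$. Let $N$ be the number of frames, so that $D=\sum_{n\le N}\mathbf T\cdot\mathbf d_n$.

Write $u_n(y;\mathbf v)$ for the function (3) with $S=S_n$. Since prices are nondecreasing in $j$,
$$\sum_{m\ge1}u_n(x_n/m;\mathbf v)=\mathbf b_n\cdot\mathbf v\qquad\text{for all }\mathbf v\in\mathcal V. \tag{8}$$
Define the shortfall of frame $n$ at prices $\mathbf v$ as
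$$\phi_n(\mathbf v)=\min\{x_n,\mathbf b_n\cdot\mathbf v\}-(c\mathbf T+\mathbf v)\cdot\mathbf d_n .$$
This function is concave, and $\mathbf g_n$ is a supergradient at $\mathbf v_n$. Given the earlier frames, $S_n$, $\mathbf v_n$ and $x_n$ are fixed. Lemma 1 therefore gives
$$E[\phi_n(\mathbf v_n)]\le0. \tag{9}$$
When $S_n$ is empty, $\phi_n$ vanishes identically.

#### 2) Shortfall at prices chosen in hindsight

**Lemma 2.** *Let $\mathbf w_1\le\dots\le\mathbf w_N$ (coordinatewise) be elements of $\mathcal V$, which may depend on the entire run of the scheduler. Then*
$$E\Big[\sum_n\phi_n(\mathbf w_n)\Big]\le\frac{1.8K^2L}{\varepsilon^2}+\varepsilon(1+c)E[D]. \tag{10}$$

*Proof.* Projection onto $\mathcal V$ does not increase the distance to $\mathbf w_n$. Together with concavity, this gives
$$\phi_n(\mathbf w_n)-\phi_n(\mathbf v_n)\le\mathbf g_n\cdot(\mathbf w_n-\mathbf v_n)\le\frac{\|\mathbf v_n-\mathbf w_n\|^2-\|\mathbf v_{n+1}-\mathbf w_n\|^2}{2\eta}+\frac\eta2\sum_jT_j^2g_{n,j}^2 . \tag{11}$$
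All normalized prices $v_j/T_j$ lie in $[0,1]$. Hence $\|\mathbf v_1-\mathbf w_1\|^2\le K$ and
$$\|\mathbf v_n-\mathbf w_n\|^2-\|\mathbf v_n-\mathbf w_{n-1}\|^2\le2\sum_j\frac{w_{n,j}-w_{n-1,j}}{T_j}.$$
The differences of squared norms in (11) thus sum to at most $3K$.

Let $B_n=\min\{x_n,\mathbf b_n\cdot\mathbf T\}$. Since $b_{n,j}\le x_n/T_j$, we have $T_jb_{n,j}\le B_n\le H$ for every $j$. Also $\mathbf T\cdot\mathbf d_n\le H$. As $\mathbf b_n$ and $\mathbf d_n$ are nonnegative,
$$\sum_jT_j^2g_{n,j}^2\le KH\,B_n+H\,\mathbf T\cdot\mathbf d_n .$$
These bounds hold for every outcome. Summing (11), taking expectations and using (9), we get
$$E\Big[\sum_n\phi_n(\mathbf w_n)\Big]\le\Delta:=\frac{3K^2L}{2\varepsilon^2}+\frac\varepsilon2E\Big[\sum_nB_n+D\Big]. \tag{12}$$

It remains to bound the finite number $\Delta$, which does not depend on the sequence $(\mathbf w_n)$. Applying (12) to the constant sequence $\mathbf w_n=\mathbf T$ gives $E[\sum_nB_n]\le(1+c)E[D]+\Delta$. Therefore
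$$\Big(1-\frac\varepsilon2\Big)\Delta\le\frac{3K^2L}{2\varepsilon^2}+\frac\varepsilon2(2+c)E[D].$$
Since $1-\varepsilon/2\ge5/6$ and $0.6(2+c)\le1+c$, we obtain (10). ∎

#### 3) Proof of Theorem 1

Take a schedule that attains $D^*$. Let $o_{n,j}$ be the number of its successful class-$j$ transmissions that start in frame $n$.

We construct prices backward in time. Set $\mathbf w_{N+1}=\mathbf T$, and for $n=N,\dots,1$ let
$$w_{n,j}=u_n(T_j;\mathbf w_{n+1}).$$
Thus a class in $S_n$ keeps its price. Any other class takes the price of the nearest shorter class in $S_n$, or zero if there is none. By induction:

- (a) $\mathbf w_n\in\mathcal V$ and $\mathbf w_n\le\mathbf w_{n+1}$;
- (b) $w_{n,j}=w_{n+1,j}$ for $j\in S_n$;
- (c) $w_{n,j}=u_n(T_j;\mathbf w_n)$ for every $j$.

We split the clairvoyant total as
$$D^*=\sum_n\mathbf w_n\cdot\mathbf o_n+\sum_n(\mathbf T-\mathbf w_n)\cdot\mathbf o_n \tag{13}$$
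and bound the two sums separately.

*First sum.* Consider the clairvoyant packets that lie entirely inside frame $n$. The $m$-th longest has duration at most $x_n/m$, so by (c) its price is at most $u_n(x_n/m;\mathbf w_n)$. Prices also never exceed durations. By (8), these packets have total price at most $\min\{x_n,\mathbf b_n\cdot\mathbf w_n\}$.

At most one more packet starts in the frame and ends after it, and this can happen only if $x_n=H$. Its price is at most $u_n(L;\mathbf w_n)\le L$. In that case $x_n/m\ge L$ for all $m\le1/\varepsilon$, so
$$\min\{x_n,\mathbf b_n\cdot\mathbf w_n\}\ge u_n(L;\mathbf w_n)/\varepsilon .$$
In every frame, therefore,
$$\mathbf w_n\cdot\mathbf o_n\le(1+\varepsilon)\min\{x_n,\mathbf b_n\cdot\mathbf w_n\}=(1+\varepsilon)\big[\phi_n(\mathbf w_n)+(c\mathbf T+\mathbf w_n)\cdot\mathbf d_n\big]. \tag{14}$$

*Second sum.* Suppose that $j\notin S_m$. At the start of frame $m$, our scheduler has delivered all but fewer than $M_j$ of the class-$j$ packets that have arrived. Hence $\sum_{n<m}(o_{n,j}-d_{n,j})<M_j$. Since also $o_{m,j}\le M_j$,
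$$\sum_{n\le m}(o_{n,j}-d_{n,j})\le2M_j\qquad\text{whenever }j\notin S_m .$$
By (a) and (b), the increment $w_{m+1,j}-w_{m,j}$ is nonnegative and vanishes for $j\in S_m$. For each $j$, these increments sum to at most $T_j$. Exchanging the order of summation gives
$$\sum_n(\mathbf T-\mathbf w_n)\cdot(\mathbf o_n-\mathbf d_n)=\sum_{m=1}^N(\mathbf w_{m+1}-\mathbf w_m)\cdot\sum_{n\le m}(\mathbf o_n-\mathbf d_n)\le2\sum_jM_jT_j\le2K(H+L). \tag{15}$$

*Combining the bounds.* Substitute (14) and (15) into (13). Since $(\mathbf T-\mathbf w_n)\cdot\mathbf d_n\ge0$,
$$D^*\le(1+\varepsilon)\Big[\sum_n\phi_n(\mathbf w_n)+(1+c)D\Big]+2K(H+L).$$
Now take expectations, apply Lemma 2 and use $\varepsilon\le1/3$. This gives
$$D^*\le(1+\varepsilon)^2(1+c)E[D]+\frac{3.3K^2L}{\varepsilon^2}.$$
Finally, $1+c=1/\gamma$, $(1+\varepsilon)^{-2}\ge1-2\varepsilon$ and $\gamma<1/2$. These yield (2). ∎

### C. Independent Idle Periods

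We now prove Theorem 2. The idea is to choose the idle periods so that every class offers the same expected reward.

For an integer $k\ge2$, take $K=2k$ classes with
$$z_j=\frac{j-1}k,\qquad T_j=\max\{1,z_j\}+\frac j{k^3},\qquad r_j=cT_j+z_j .$$
Then $1<T_1<\dots<T_K\le2$, and the $r_j$ are increasing.

Idle periods start at times $0,3,6,\dots$. Their lengths are independent copies of a variable $X\in\{T_1,\dots,T_K\}$ with
$$P(X\ge T_j)=r_1/r_j .$$
Let $p_j=P(X=T_j)$. Class-$j$ packets arrive as an independent Poisson process with a mean of $(1-1/k)p_j$ arrivals per cycle of length 3.

A scheduler that knows the length of the current idle period can send a class-$j$ packet whenever $X=T_j$. Each class then has more service opportunities than arrivals on average, so all queues are stable. Over $N$ cycles,
$$E[D^*(3N)]\ge N(1-1/k)E[X]-o(N). \tag{16}$$

Now consider any causal scheduler and one idle period. Condition on the arrivals, the scheduler's random choices and the earlier idle periods. Let $j$ be the class of the first packet that the scheduler would complete in this period if the PU stayed away. If there is no such packet, nothing is delivered.

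Otherwise, this packet is delivered only if $X\ge T_j$. No second packet fits, because $2T_1>T_K$. Assigning the reward $r_i$ to each class $i$, the expected reward of the period is at most $r_jP(X\ge T_j)=r_1$.

Let $\bar d_j$ be the expected number of class-$j$ deliveries in $N$ cycles, divided by $N$. We have shown that $\sum_jr_j\bar d_j\le r_1$. The arrivals impose $\bar d_j\le p_j$. Since $(1+c)T_j=r_j+(T_j-z_j)$ and $T_j\ge z_j$,
$$(1+c)\frac{E[D(3N)]}N\le r_1+\sum_j(T_j-z_j)p_j=E[X]+r_1\Big(1-\frac1k\sum_{j=2}^{K}\frac1{r_j}\Big). \tag{17}$$
The equality uses $\sum_jz_jp_j=\frac1k\sum_{j\ge2}P(X\ge T_j)$.

As $k\to\infty$, we have $r_1\to c$, and the Riemann sum $\frac1k\sum_j1/r_j$ tends to the integral in (1), which equals 1. Since $E[X]\ge1$, comparing (16) with (17) for large $k$ proves Theorem 2. ∎

## IV. Application to Secondary Queuing under Markov Primary Traffic

We return to the primary traffic of [4], with independent exponential busy and idle periods of means $\lambda$ and $\mu$. We choose the time unit so that $\mu=1$. The classes arrive as independent Poisson processes, with $a_j>0$ class-$j$ arrivals on average per mean cycle length $\lambda+1$.

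Throughput is also measured per mean cycle. Let $\Theta$ be the supremum of $\liminf_t(\lambda+1)E[D(t)]/t$ over causal schedulers, and let $\Theta^*=\limsup_t(\lambda+1)E[D^*(t)]/t$.

### A. Causal Throughput

The best causal throughput is
$$\Theta=\max\Big\{\sum_jT_jd_j:\ 0\le d_j\le a_j,\ \ \sum_jd_j\big(e^{T_j}-1\big)\le1\Big\}. \tag{18}$$

For the upper bound, condition on the arrivals and the scheduler's random choices. Whether an attempt would be abandoned in the absence of the PU is then determined when the attempt starts. Any other class-$j$ attempt succeeds with probability $e^{-T_j}$ and is otherwise interrupted. So the expected number of interruptions of class $j$ is at least $e^{T_j}-1$ times its expected number of deliveries. The PU returns once per cycle, which gives the last constraint in (18).

For achievability, take a feasible $\mathbf d$ and a number $\rho<1$. Admit each class-$j$ packet with probability $\rho d_j/a_j$, and serve the admitted packets in order of arrival. This is an M/G/1 queue with exceptional first service, as in [4].

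A packet that finds the PU off suffers $e^{T_j}-1$ interruptions on average. Since the PU returns at rate 1, the packet also uses a mean idle time of $e^{T_j}-1$. Its mean service time is therefore $(\lambda+1)(e^{T_j}-1)$. The load is at most $\rho$, so the queue is stable. Letting $\rho\to1$ proves (18).

### B. Comparison with the Clairvoyant Throughput

Let $\psi(y)=(1+y)e^{-y}$. This is the mean time per cycle spent in idle periods of length at least $y$. For $\alpha\ge0$, define $\beta(\alpha)>\alpha$ by
$$\int_\alpha^{\beta(\alpha)}(1-e^{-y})\,dy=1 .$$

**Theorem 3.** *Assume on/off Markov primary traffic and independent Poisson arrivals, and write $\Theta^*=\psi(\alpha)$. Then $\Theta\ge\psi(\alpha)-\psi(\beta(\alpha))$. Over all finite lists of durations and all arrival rates,*
$$\inf\frac{\Theta}{\Theta^*}=\inf_{\alpha\ge0}\Big[1-\frac{\psi(\beta(\alpha))}{\psi(\alpha)}\Big]. \tag{19}$$

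*Proof.* Take a sequence of times that attains $\Theta^*$ and along which the expected clairvoyant deliveries per cycle converge, to $o_j$ for class $j$. Then $o_j\le a_j$. A packet needs an idle period at least as long as itself, so
$$\sum_{j:\,T_j\ge y}T_jo_j\le\psi(y)\qquad\text{for all }y\ge0.$$

Arrange intervals of lengths $T_jo_j$ along $(0,\Theta^*]$, with the longest class first. The inequality above shows that the class at position $s$ has duration at most $\psi^{-1}(s)$.

Write $\beta=\beta(\alpha)$, and let $T_jd_j$ be the length of the part of the $j$-th interval that lies in $(\psi(\beta),\psi(\alpha)]$. Then $d_j\le a_j$. Since $(e^y-1)/y$ is increasing and $-\psi'(y)=ye^{-y}$,
$$\sum_jd_j\big(e^{T_j}-1\big)\le\int_\alpha^\beta\frac{e^y-1}{y}\,ye^{-y}\,dy=1 .$$
So $\mathbf d$ is feasible in (18), and $\Theta\ge\psi(\alpha)-\psi(\beta)$.

For tightness, fix $\alpha$ and a small $h>0$. Take $T_j=\alpha+jh$ and $a_j=(1-h)(e^{-T_j}-e^{-T_j-h})$. A clairvoyant scheduler carries the whole load by sending class $j$ in the idle periods whose length lies in $[T_j,T_j+h)$. Hence $\Theta^*\to\psi(\alpha)$ as $h\to0$ and $Kh\to\infty$. The program (18) is solved by admitting the shortest classes first, so $\Theta\to\psi(\alpha)-\psi(\beta)$. ∎

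Numerical evaluation of (19) gives about 0.538, near $\alpha=1.27$. The worst-case loss for Markov traffic, about 46%, is thus close to the worst-case loss for arbitrary traffic, about 51.5%.

## V. Conclusion

For finitely many packet durations and traffic that does not react to the SU, a non-work-preserving transmitter can guarantee any fraction below γ ≈ 0.4851 of the clairvoyant throughput, in expectation and up to an additive constant. No fraction above γ can be guaranteed in general. The scheduler keeps one price per class and needs no traffic statistics. For Markov primary traffic with Poisson arrivals, the exact worst-case fraction is given by (19). These results concern throughput with an unlimited buffer. We have not determined what can be guaranteed when individual packets must also meet deadlines.

## Appendix

We complete Case 3 of Lemma 1, in which $x\ge x^*$ and $x>5/2$. Define
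$$f(z)=\big(1+x-G_z(x)\big)^+q(z).$$
Since $q$ integrates to 1 over $(0,z^*]$, we have $E[G(x)]-x\ge1-\int_0^{z^*}f$. It suffices to show that this integral is less than 1. We use only $c>1.06$, so $q(z)\le1/(1.06\tau+z)$.

If $\tau\le5/4$, then $n=\lfloor x/\tau\rfloor\ge2$ packets are completed and $x<(n+1)\tau$. Hence
$$G_z(x)-x\ge n(0.06\tau+z)-\tau\ge2z-0.88\tau .$$

If $\tau>5/4$, then $n=\lfloor x^*/\tau\rfloor\ge1$ packets of duration $\tau$ are completed, followed by $i=\lfloor x-n\tau\rfloor$ packets of duration 1. Since $x<n\tau+i+1$,
$$G_z(x)-x\ge z+0.06(n\tau+i)-1 .$$
Here $n\tau+i\ge\tau$. If $\tau\le3/2$, then $x-\tau>1$, so $n\ge2$ or $i\ge1$. In that case $n\tau+i\ge\tau+1$.

It follows that $f(z)$ is at most the positive part of
$$\begin{aligned}
A_1&=\frac{1+3\tau}{1.06\tau+z}-2 &&\text{if }1\le\tau\le5/4,\\
A_2&=\frac{1.94+\tau}{1.06\tau+z}-1 &&\text{if }5/4<\tau\le3/2,\\
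A_3&=\frac{2+\tau}{1.06\tau+z}-1 &&\text{if }\tau>3/2 .
\end{aligned}$$

For $z\le5/4$, we claim that $f(z)\le\max\{h_1(z),h_2(z)\}$, where
$$h_1(z)=\frac4{1.06+z}-2,\qquad h_2(z)=\frac{3.19}{1.325+z}-1>0 .$$
The three expressions are checked as follows.

- If $3z\le1.06$, then $A_1$ is nonincreasing in $\tau$, so $A_1\le h_1$. Otherwise $A_1$ is largest at $\tau=5/4$. There it equals $4.75/(1.325+z)-2$, which is at most $h_2$ because $z\ge0.235$.
- $A_2$ decreases in $\tau$ and equals $h_2$ at $\tau=5/4$.
- $A_3$ decreases in $\tau$, so $A_3\le3.5/(1.59+z)-1$. This is at most $h_2$, because $(1.325+z)/(1.59+z)\le2.575/2.84<3.19/3.5$.

For $z>5/4$, we have $\tau\ge z>5/4$. Using $A_2\le A_3=(2-0.06\tau-z)/(1.06\tau+z)$, we get
$$f(z)\le\frac{(2-1.06z)^+}{2.06z}.$$

The difference $h_1-h_2$ has the sign of $0.5141-1.575z-z^2$, whose only positive root is $z_0=0.2775\ldots$. The three resulting integrals are
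$$\begin{aligned}
\int_0^{z_0}h_1&=4\ln\frac{1.06+z_0}{1.06}-2z_0<0.376,\\
\int_{z_0}^{5/4}h_2&=3.19\ln\frac{2.575}{1.325+z_0}-(1.25-z_0)<0.541,\\
\int_{5/4}^{2/1.06}\frac{2-1.06z}{2.06z}\,dz&=\frac{2\ln(2/1.325)-0.675}{2.06}<0.073 .
\end{aligned}$$
Their sum is less than $0.99$, so $E[G(x)]\ge x$. ∎
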